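# Ledger Algorithms for Approximate Matrix Multiplication at Every Aspect Ratio, with an Application to CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic streaming algorithms for approximate matrix multiplication (AMM) estimate $A^TB$ from the rows of $A\in\mathbb R^{n\times m_1}$ and $B\in\mathbb R^{n\times m_2}$ in $\mathcal O(\ell(m_1+m_2))$ space. The guarantees of FD-AMM and of its successor, Co-Occurring Directions, depend on the Frobenius norms of both inputs. We give a deterministic algorithm, Ledger-AMM, with the same asymptotic space and time and a stronger guarantee. For $m_1\le m_2$, the Frobenius mass of $A$ is discounted by a factor $\sqrt{m_1/m_2}$, until only the singular value $\sigma_{\ell+1}(A)$ remains. We also prove a matching lower bound. Up to the word length in space, Ledger-AMM attains the optimal deterministic error for every aspect ratio and every pair of Q-norms on the inputs, including all Schatten norms with exponent at least 2. The same sketch approximates regularized Canonical Correlation Analysis (CCA).

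## 1 Introduction

Paired data often come with two very different numbers of features. A document may have thousands of tags and millions of terms, and a patient may have far fewer clinical measurements than genetic markers. If the two views are the rows of $A\in\mathbb R^{n\times m_1}$ and $B\in\mathbb R^{n\times m_2}$, their interaction is the product $A^TB$. When the rows arrive one at a time and the product is too large to store, it has to be approximated in one pass.

One family of methods is randomized. It includes row sampling [Drineas *et al.*, 2006], random projection [Sarlós, 2006; Cohen *et al.*, 2016], and two-sided sketches of the product [Clarkson and Woodruff, 2009; Tropp *et al.*, 2017]. These can be very accurate, but they have a failure probability and assume that the input is independent of their random choices.

The other family is deterministic and descends from Frequent Directions (FD) [Liberty, 2013; Ghashami and Phillips, 2014]. Ye *et al.* (2016) ran FD on $[A\ B]$. Their algorithm, FD-AMM, has spectral error at most $(\|A\|_F^2+\|B\|_F^2)/\ell$. The Co-Occurring Directions (COD) algorithm of Mroueh *et al.* (2017) lowered this to $\mathcal O(\|A\|_F\|B\|_F/\ell)$. Luo *et al.* (2021) showed that the leading singular values of $A^TB$ can be subtracted from the numerator. Theirs is the strongest published bound in this family that we know of. Related work treats sparse inputs [Wan and Zhang, 2021] and sliding windows [Xian *et al.*, 2025].

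These algorithms keep equally many vectors for the two inputs, although vectors of the narrow input are much cheaper to store. We use this spare capacity for a *ledger*, a long FD sketch of the rows that have been discarded. The ledger identifies the directions in which further loss would be harmful. For $m_1\le m_2$ and every $k\le\ell/2$, the resulting algorithm returns $X$ with

$$
\|A^TB-X\|_2\le 7\left(\sigma_{\ell+1}(A)+\sqrt{\frac{m_1}{m_2}}\,\frac{\|A-A_k\|_F}{\sqrt\ell}\right)\frac{\|B-B_k\|_F}{\sqrt\ell},\tag{1}
$$

where $A_k$ and $B_k$ are best rank-$k$ approximations. Our full bound is at most a constant times that of Luo *et al.* on every input, and it can be polynomially smaller. We prove that it is minimax optimal among deterministic one-pass algorithms for a large family of norms. We then apply it to regularized CCA.

Section 2 fixes notation and states the earlier bounds. Section 3 presents the algorithm, the lower bound and the application. Section 4 compares the algorithms on an explicit stream. The main proofs are in the appendices.

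## 2 Notation and Preliminaries

Throughout, $1\le\ell\le m_1\le m_2$, $n\ge\ell$ and $m=m_1+m_2$. We write $[M;M']$ for vertical concatenation and $\preceq$ for the positive semidefinite order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. We charge $\mathcal O(rd\min\{r,d\})$ operations for the SVD of an $r\times d$ matrix. For an integer $L\ge1$, put

$$
\Delta_L(M)=\min_{0\le k<L}\frac{\|M-M_k\|_F^2}{L-k}.
$$

This quantity is nonincreasing in $L$, is at least $\sigma_L^2(M)$, and vanishes when $L$ exceeds the number of columns of $M$.

We measure the size of the inputs in the following norms.

**Definition 2.1.** [Bhatia, 1997, Chapter IV] *Let $\Phi$ be a norm on $\mathbb R^d$ that is invariant under permutations and sign changes, with $\Phi(e_1)=1$. The associated Q-norm of a matrix with $d$ columns is*

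$$
\|M\|_\Phi=\Phi\big(\sigma_1^2(M),\dots,\sigma_d^2(M)\big)^{1/2}.
$$

*Its profile is $\phi(j)=\Phi(e_1+\dots+e_j)$.*

Examples include the Schatten $p$-norms for $2\le p\le\infty$, where $\phi(j)=j^{2/p}$, and the norms $\|M_k\|_F$. The function $\Phi$ is monotone on nonnegative vectors. Averaging over cyclic shifts gives $\Phi(x)\ge\|x\|_1\phi(j)/j$ for nonnegative $x$ supported on $j$ coordinates. Hence $\phi(j)$ is nondecreasing, $\phi(j)/j$ is nonincreasing, and

$$
\|M\|_2\le\|M\|_\Phi\le\|M\|_F,\qquad \sigma_j^2(M)\le\frac{\|M\|_\Phi^2}{\phi(j)},\qquad \|M\|_F^2\le\frac{d\,\|M\|_\Phi^2}{\phi(d)}.\tag{2}
$$

**Definition 2.2.** *A deterministic one-pass algorithm with $S$ bits has at most $2^S$ states. Its next state is an arbitrary function of its current state, the row index, and the current rows of $A$ and $B$. Its output is an arbitrary function of its final state.*

The two bounds that we improve are as follows. Both algorithms use $\mathcal O(\ell m)$ space, and both can be implemented in $\mathcal O(nm\ell)$ time.

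**Theorem 1.** [Ye *et al.*, 2016, Theorem 3] *The output of FD-AMM satisfies $\|A^TB-X\|_2\le(\|A\|_F^2+\|B\|_F^2)/\ell$.*

**Theorem 2.** [Luo *et al.*, 2021, Theorem 1] *For every $k<\ell$, the output of COD with a buffer of $2\ell$ rows satisfies*

$$
\|A^TB-X\|_2\le\frac{\|A\|_F\|B\|_F-\sum_{j\le k}\sigma_j(A^TB)}{\ell-k}.
$$

## 3 Methodology

We first recall the shrinking step of FD. We then describe Ledger-AMM, show that it is optimal, and apply it to CCA.

**Algorithm 1** Shrink$(F,L)$ [Liberty, 2013]

1. Compute the singular values $\sigma_j$ and right singular vectors $y_j$ of $F$. Set $\delta=\sigma_L^2$.
2. Return the matrix $F'$ with rows $\sqrt{\sigma_j^2-\delta}\;y_j^T$ for $j=1,\dots,L-1$.

The loss $F^TF-F'^TF'$ has eigenvalues $\min\{\sigma_j^2,\delta\}$. It is therefore positive semidefinite, with norm at most $\delta$ and trace at least $L\delta$.

### 3.1 Ledger-AMM

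The algorithm keeps a joint sketch $[C\ D]$, which it compresses only by rotating and dropping rows. Each side $s\in\{1,2\}$ also has a threshold $\theta_s$ and a ledger $F_s$, which is an FD sketch of its dropped rows. The ledger sizes are

$$
L_s=\min\{\lceil \ell m/m_s\rceil,\ m_s+1\}.
$$

Thus $L_s>\ell$ and $L_sm_s\le2\ell m$. For a matrix with $m_s$ columns, the cap at $m_s+1$ does not change $\Delta_{L_s}$.

Before rows are dropped, each side protects at most $\ell$ combinations of them. It chooses these so that dropping the rest keeps its ledger below the threshold. If it cannot, it raises the threshold and starts a new ledger.

**Algorithm 2** Protect$(K,F,\theta)$, where $K$ has $r$ rows and $F,\theta$ are updated in place

1. If $\theta>0$, form $W=K(\theta I-F^TF)^{-1}K^T$. Let $\mathcal U\subseteq\mathbb R^r$ be spanned by the eigenvectors of $W$ with eigenvalue at least $1$. If $\dim\mathcal U\le\ell$, return $\mathcal U$.
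2. (Restart.) Empty $F$ and set $\theta\leftarrow2\max\{\theta,\sigma_{\ell+1}^2(K)\}$. Return the span of the top $\min\{\ell,r\}$ eigenvectors of $KK^T$.

**Algorithm 3** Ledger-AMM

Start with $C,D,F_1,F_2$ empty and $\theta_1=\theta_2=0$. For each batch of $\ell$ input rows, the last of which may be shorter:

1. Append the new rows of $A$ to $C$ and those of $B$ to $D$.
2. Compute $\mathcal U_1=\mathrm{Protect}(C,F_1,\theta_1)$ and $\mathcal U_2=\mathrm{Protect}(D,F_2,\theta_2)$.
3. Choose an orthogonal matrix $[Q;Q_\perp]$ such that the rows of $Q$ span $\mathcal U_1+\mathcal U_2$.
4. Append $Q_\perp C$ to $F_1$ and $Q_\perp D$ to $F_2$. Then set $C\leftarrow QC$ and $D\leftarrow QD$.
5. For $s=1,2$, if $F_s$ has at least $2L_s$ rows, set $F_s\leftarrow\mathrm{Shrink}(F_s,L_s)$.

Return $C$ and $D$, which represent $X=C^TD$.

Our main theorem is proved in Appendix A.

**Theorem 3.** *Ledger-AMM is deterministic, makes one pass, stores $\mathcal O(\ell m)$ numbers and takes $\mathcal O(nm\ell)$ time. Its outputs $C,D$ have at most $2\ell$ rows and satisfy*

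$$
\|A^TB-C^TD\|_2\le\rho_A\,\rho_B,
$$

*where*

$$
\rho_A^2=\min\big\{\|A\|_2^2,\ 4\sigma_{\ell+1}^2(A)+\Delta_{L_1}(A)\big\},\qquad
\rho_B^2=\min\big\{\|B\|_2^2,\ 4\sigma_{\ell+1}^2(B)+\Delta_{L_2}(B)\big\}.
$$

*Moreover, $0\preceq A^TA-C^TC\preceq\rho_A^2I$ and $0\preceq B^TB-D^TD\preceq\rho_B^2I$.*

The theorem has three consequences.

First, the narrow input is discounted. For $k\le\ell/2$ we have

$$
\Delta_{L_1}(A)\le\frac{2m_1}{\ell m}\|A-A_k\|_F^2,\qquad \rho_B^2\le5\Delta_\ell(B)\le\frac{10}{\ell}\|B-B_k\|_F^2,
$$

which gives (1). Once $\ell m>m_1^2$, we have $\rho_A\le2\sigma_{\ell+1}(A)$, however heavy the spectral tail of $A$ is.

Second, either input may be measured in the spectral norm, even when $m_1=m_2$. For example, the error is always at most $\sqrt{5/\ell}\,\|A\|_2\|B\|_F$.

Third, the earlier bounds follow. For $k<\ell$,

$$
\rho_A\rho_B\le\frac{5\|A-A_k\|_F\|B-B_k\|_F}{\ell-k}\le5\,\frac{\|A\|_F\|B\|_F-\sum_{j\le k}\sigma_j(A^TB)}{\ell-k}.\tag{3}
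$$

The last step combines $\|A_k\|_F\|B_k\|_F+\|A-A_k\|_F\|B-B_k\|_F\le\|A\|_F\|B\|_F$ with Horn's inequality $\sum_{j\le k}\sigma_j(A^TB)\le\sum_{j\le k}\sigma_j(A)\sigma_j(B)\le\|A_k\|_F\|B_k\|_F$. Running the algorithm with $5\ell$ in place of $\ell$ removes the factor 5 and gives the bounds of Theorems 1 and 2. (If $5\ell>m_1$, the exact product fits in $\mathcal O(\ell m)$ space.)

### 3.2 Optimality

Let $\|\cdot\|_\Phi$ and $\|\cdot\|_\Psi$ be Q-norms for matrices with $m_1$ and $m_2$ columns, with profiles $\phi$ and $\psi$. Define

$$
r_\Phi^2=\min\Big\{1,\ \frac1{\phi(\ell)}+\frac{m_1^2}{\ell m\,\phi(m_1)}\Big\},\qquad
r_\Psi^2=\min\Big\{1,\ \frac1{\psi(\ell)}+\frac{m_2^2}{\ell m\,\psi(m_2)}\Big\}.
$$

**Corollary 4.** *Simultaneously for all Q-norms, Ledger-AMM satisfies*

$$
\|A^TB-X\|_2\le4\,r_\Phi r_\Psi\,\|A\|_\Phi\|B\|_\Psi .
$$

*For integer entries of absolute value at most $U$, a rounded version with $\mathcal O(\ell m\log(nmU))$ bits satisfies the same bound with 5 in place of 4.*

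The first statement holds because (2) gives $\rho_A\le2r_\Phi\|A\|_\Phi$ and $\rho_B\le2r_\Psi\|B\|_\Psi$. Rounding is treated in Appendix A. The converse is proved in Appendix B.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\ell\le cm_1$ and $n\ge2m_2$, and fix two Q-norms. Suppose that a deterministic one-pass algorithm with $\ell m$ bits guarantees*

$$
\|A^TB-X\|_2\le\eta\,\|A\|_\Phi\|B\|_\Psi
$$

*for all inputs with integer entries of absolute value at most $m$. Then $\eta\ge c\,r_\Phi r_\Psi$.*

The competing algorithm may be designed for the two given norms, whereas Ledger-AMM does not know them. For Schatten norms with $p,q\in[2,\infty]$, the optimal rate is

$$
r_\Phi r_\Psi\asymp\min\Big\{1,\ \ell^{-1/p}+\frac{m_1^{1-1/p}}{\sqrt{\ell m_2}}\Big\}\cdot\min\Big\{1,\ \frac{m_2^{1/2-1/q}}{\sqrt\ell}\Big\}.
$$

At $p=q=2$ this is the known optimal rate $1/\ell$ [Ghashami *et al.*, 2016; Luo *et al.*, 2021]. In general, the worst case of the bound in Theorem 2 is $m_1^{1/2-1/p}m_2^{1/2-1/q}/\ell$. For instance, if $p=4$, $q=2$ and $m_2\ge m_1^{3/2}$, we replace $m_1^{1/4}/\ell$ by the dimension-free rate $\ell^{-3/4}$.

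Theorem 5 also shows that the square root in (1) is the right discount. Take $p=4$, $q=2$, $m_1=(\ell\gamma)^2$ and $m_2=\gamma m_1$, so that $r_\Phi r_\Psi\asymp\ell^{-1/2}$. A bound of the form (1) with $\kappa$ in place of $\sqrt{m_1/m_2}$ gives $\eta\lesssim(\ell^{-1/4}+\kappa\sqrt\gamma)\ell^{-1/2}$. For large $\ell$, an algorithm with $\ell m$ bits must therefore have $\kappa\gtrsim\gamma^{-1/2}$.

### 3.3 Streaming CCA

For $\lambda,\mu>0$, the regularized form of the canonical correlations of Hotelling (1936) is

$$
\pi_j(A,B)=\sigma_j\big((A^TA+\lambda I)^{-1/2}A^TB\,(B^TB+\mu I)^{-1/2}\big)\in[0,1].
$$

Ye *et al.* (2016) compute CCA exactly in $\mathcal O(m^2)$ space. Our sketch gives an approximation in $\mathcal O(\ell m)$ space, and the regularizers may be chosen after the pass.

**Corollary 6.** *For all $j$ and all $\lambda,\mu>0$, we have $|\pi_j(A,B)-\pi_j(C,D)|\le\rho_A^2/\lambda+\rho_B^2/\mu$.*

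*Proof.* Put $\alpha=\rho_A^2/\lambda$ and $\beta=\rho_B^2/\mu$. Let $\tau_j$ be the $j$-th singular value of $(A^TA+\lambda I)^{-1/2}C^TD(B^TB+\mu I)^{-1/2}$. Theorem 3 and Weyl's inequality give $|\pi_j(A,B)-\tau_j|\le\sqrt{\alpha\beta}\le(\alpha+\beta)/2$. Theorem 3 also gives

$$
C^TC+\lambda I\preceq A^TA+\lambda I\preceq(1+\alpha)(C^TC+\lambda I),
$$

and likewise for $B$. Hence $\pi_j(C,D)/\sqrt{(1+\alpha)(1+\beta)}\le\tau_j\le\pi_j(C,D)$, so $|\pi_j(C,D)-\tau_j|\le(\alpha+\beta)/2$. □

## 4 Comparison on an Explicit Stream

We report no numerical experiments. Instead we give an example in which the actual errors, and not only their bounds, are far apart.

Give FD-AMM and COD a buffer of $g=\kappa\ell$ rows, for any integer $\kappa\ge2$. The stream has $T\ge2$ rounds of $g$ rows. In each round, the first row of $A$ is $e_1^T$ and the other rows are coordinate vectors that have not appeared before. Thus $m_1=1+T(g-1)$. Let $m_2=Tm_1$ and $B=AV$, where $V\in\mathbb R^{m_1\times m_2}$ has orthonormal rows. Then $A^TB=\mathrm{diag}(T,1,\dots,1)V$ has norm $T$.

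**FD-AMM and COD.** At the end of each round, the matrix that either algorithm shrinks has $g$ equal nonzero singular values. The shrinking step erases it. Both algorithms return zero, and rescaling $A$ or $B$ does not change this.

**Ledger-AMM.** Here $\sigma_{\ell+1}(A)\le1$, $\Delta_{L_1}(A)\le\frac{m_1}{\ell m}Tg\le\kappa$ and $\|B\|_2^2=T$. Theorem 3 gives the last entry of the table.

| Algorithm | Error divided by $\Vert A^TB\Vert_2$ |
|---|---|
| FD-AMM | $1$ |
| COD | $1$ |
| Ledger-AMM | at most $\sqrt{(4+\kappa)\,m_1/m_2}$ |

The middle expression in (3) is $\Omega(T)$ for every $k<\ell$ on this input. The gain therefore cannot be seen from the Frobenius tails alone.

## 5 Conclusions

Recording what has been discarded lets a deterministic AMM sketch benefit from unequal dimensions at no asymptotic cost in time or space. The resulting error is minimax optimal for all pairs of Q-norms, up to a constant in the error and the word length in the space. The lower bound does not cover randomized algorithms or Schatten exponents below 2. Removing the word-length gap remains open.

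## Appendix A: Proof of Theorem 3

We argue for the first side and write $F,\theta,L$ for $F_1,\theta_1,L_1$. The second side is identical. We use the following notation:

- $\bar A$ and $\bar B$ consist of the rows read so far.
- $R_A$ and $R_B$ stack all dropped blocks $Q_\perp C$ and $Q_\perp D$.
- $P$ is the sum of $F^TF$ over the ledgers erased in restarts.
- $N$ is the sum of all losses from Shrink on this side.

Since $[Q;Q_\perp]$ is orthogonal, after every numbered step of Algorithm 3 we have

$$
\bar A^T\bar B=C^TD+R_A^TR_B,\qquad \bar A^T\bar A=C^TC+R_A^TR_A,\qquad R_A^TR_A=F^TF+P+N.\tag{4}
$$

In particular, $C^TC+F^TF\preceq A^TA$ and $N\preceq A^TA$.

We need three lemmas. The first is a form of the classical solution of rank minimization in a matrix ball [De Moor and Golub, 1991; Sou and Rantzer, 2012].

**Lemma 7.** *Suppose $\Gamma=\theta I-F^TF\succ0$, and let $W$ and $\mathcal U$ be as in step 1 of Algorithm 2.*

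*(a) The dimension of $\mathcal U$ equals the number of eigenvalues of $F^TF+K^TK$ that are at least $\theta$.*

*(b) If $Q_\perp$ has orthonormal rows orthogonal to $\mathcal U$, then $\|[F;Q_\perp K]\|_2^2<\theta$.*

*Proof.* The matrix $F^TF+K^TK-\theta I$ is congruent to $\Gamma^{-1/2}K^TK\Gamma^{-1/2}-I$. The nonzero eigenvalues of $\Gamma^{-1/2}K^TK\Gamma^{-1/2}$ are those of $W$. Sylvester's law of inertia now gives (a).

For (b), we have $Q_\perp WQ_\perp^T\prec I$, that is, $\|Q_\perp K\Gamma^{-1/2}\|_2<1$. Hence $(Q_\perp K)^T(Q_\perp K)\prec\Gamma$. □

**Lemma 8.** *The inverse in Algorithm 2 always exists, and at termination $F^TF+P\preceq4\sigma_{\ell+1}^2(A)I$.*

*Proof.* We show by induction that between batches either $\|F\|_2^2<\theta$, or $\theta=0$ and $F=0$. If a batch has no restart, Lemma 7(b) preserves this property. After a restart, the new ledger is $Q_\perp C$, and $\|Q_\perp C\|_2^2\le\sigma_{\ell+1}^2(C)\le\theta/2$. Shrinking does not increase $\|F\|_2$. This proves the claim, so the inverse exists whenever it is used.

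Write $\sigma=\sigma_{\ell+1}(A)$. Just before a restart, either $\theta=0$, or Lemma 7(a) shows that $F^TF+C^TC$ has at least $\ell+1$ eigenvalues that are at least $\theta$. Since $F^TF+C^TC\preceq A^TA$, in both cases $\theta\le\sigma^2$ and $\sigma_{\ell+1}^2(C)\le\sigma^2$. Every threshold is therefore at most $2\sigma^2$.

Each restart at least doubles the threshold, so the thresholds of all ledgers sum to at most $4\sigma^2$. Each ledger contributes at most its threshold to $\|F^TF+P\|_2$. □

The next lemma is the FD tail argument [Ghashami and Phillips, 2014; Ghashami *et al.*, 2016], applied to all ledgers together.

**Lemma 9.** $N\preceq\Delta_L(A)I$.

*Proof.* Let $\delta_*$ be the sum of all shrinkage values $\delta$. Then $0\preceq N\preceq\delta_*I$ and $\operatorname{tr}N\ge L\delta_*$. For $k<L$, let $\Pi$ project onto the top $k$ right singular vectors of $A$. Since $N\preceq A^TA$,

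$$
L\delta_*\le\operatorname{tr}(\Pi N)+\operatorname{tr}((I-\Pi)N)\le k\delta_*+\|A-A_k\|_F^2.
$$

Rearranging and minimizing over $k$ gives $\delta_*\le\Delta_L(A)$. □

*Proof of Theorem 3.* By (4) and Lemmas 8 and 9, $\|R_A\|_2^2\le4\sigma_{\ell+1}^2(A)+\Delta_L(A)$. Also $R_A^TR_A\preceq A^TA$. Thus $\|R_A\|_2\le\rho_A$, and likewise $\|R_B\|_2\le\rho_B$. All three error bounds now follow from (4).

The joint sketch has at most $2\ell$ rows after a batch and at most $3\ell$ during one. Each ledger has fewer than $2L_s+3\ell\le5L_s$ rows. The space is therefore $\mathcal O(\ell m)$.

For the running time, maintain $J=(\theta I-FF^T)^{-1}$ whenever $\theta>0$. It has $\mathcal O(L^2)=\mathcal O(\ell m)$ entries, and

$$
W=\theta^{-1}\big(KK^T+(KF^T)J(KF^T)^T\big).
$$

Forming $W$ costs $\mathcal O(\ell Lm_1)=\mathcal O(\ell^2m)$. So does updating $J$ by the block inverse formula when at most $3\ell$ rows are appended. A restart empties $J$. The remaining work in steps 1–4 is $\mathcal O(\ell^2m)$ for each of the $\lceil n/\ell\rceil$ batches.

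A call to Shrink costs $\mathcal O(L^2m_1)$ and leaves $J$ diagonal. It removes more than $L$ rows, and at most $n$ rows are ever appended. All calls together thus cost $\mathcal O(nLm_1)=\mathcal O(nm\ell)$. □

*Rounding in Corollary 4.* Let $G=U\sqrt{nm}$, and let $\varepsilon>0$ be small. After each batch, round the thresholds up to multiples of $\varepsilon$. Move each of $C,D,F_1,F_2$ to a grid of spacing $\varepsilon/\mathrm{poly}(m)$, by a Frobenius distance of at most $\varepsilon$, without increasing its spectral or Frobenius norm. To do this for a matrix $M$, use zero if $\|M\|_F\le\varepsilon$. Otherwise, multiply by $1-\varepsilon/(2\|M\|_F)$ and round with Frobenius error at most $\varepsilon/(2\sqrt m)$.

The invariant and the doubling of thresholds in Lemma 8 are preserved, and these four matrices have Frobenius norm at most $G$. Each identity in (4) now holds up to an error of nuclear norm at most $\xi=4n\varepsilon G$. The proofs above then bound every threshold by $2\sigma^2+\mathcal O(\xi)$ and $\delta_*$ by $\Delta_L(A)+\mathcal O(\xi)$. Hence

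$$
\|A^TB-C^TD\|_2\le\big(\rho_A^2+\mathcal O(\xi)\big)^{1/2}\big(\rho_B^2+\mathcal O(\xi)\big)^{1/2}+\xi.
$$

If $A=0$ or $B=0$, the output is exact. Otherwise $r_\Phi^2\|A\|_\Phi^2$ and $r_\Psi^2\|B\|_\Psi^2$ are at least $1/\ell$, so it suffices to make $\xi$ a small constant multiple of $1/\ell$. Every stored number then has $\mathcal O(\log(nmU))$ bits. In the model of Definition 2.2, $J$ need not be stored. □

## Appendix B: Proof of Theorem 5

We start from a random stream and modify it without changing the algorithm's final state. The modification hides one direction in $A$ and another in $B$. The two are hidden at different time scales, because the algorithm can remember more rows of $A$ than of $B$. Exchanging stream segments between fixed states is the usual rectangle argument of communication complexity [Kushilevitz and Nisan, 1997].

We use three published facts.

- **(F1)** [Marton, 1986; Boucheron *et al.*, 2013, Chapter 8] A distribution on $\{\pm1\}^d$ with entropy $d-a$ bits can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{da}$.
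- **(F2)** [Boucheron *et al.*, 2013, Theorem 6.10, rescaled] If $f$ is convex and 1-Lipschitz in the Euclidean norm and $x$ is a uniform sign vector, then $\Pr[f(x)>\mathbb Ef(x)+t]\le e^{-t^2/8}$ for $t>0$.
- **(F3)** [Vershynin, 2018, Theorem 4.4.5, integrated] There is an absolute constant $c_0\ge1$ such that a uniform $r\times d$ sign matrix $Y$ satisfies $(\mathbb E\|Y\|_2^4)^{1/4}\le c_0\sqrt{\max\{r,d\}}$.

Fix an absolute constant $\varepsilon>0$ such that $1/\varepsilon$ is an integer and $\varepsilon^2/2+c_0^2\sqrt{6\varepsilon}\le1/2$. Put $S=\ell m$ and $b=32\ell/\varepsilon^4$. Taking $c\le\varepsilon^5/32$ gives

$$
bm_2\ge16S/\varepsilon^4,\qquad b\le\varepsilon m_1.\tag{5}
$$

**Lemma 10.** *Let $M$ be a random $r\times d$ sign matrix with $r\ge d$. Suppose that its law is pointwise at most $2^a$ times the uniform law, where $a\ge1$. Then every Q-norm satisfies $\mathbb E\|M\|_\Phi^2\lesssim r\phi(d)+a$.*

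*Proof.* Let $\nu$ be the mean of $\|M\|_\Phi$ under the uniform law. Since $\|M\|_\Phi^2\le\phi(d)\|M\|_2^2$, (F3) gives $\nu^2\le c_0^2r\phi(d)$. The norm is convex, and it is 1-Lipschitz by (2). Under the given law, (F2) therefore yields

$$
\Pr\big[(\|M\|_\Phi-\nu)_+^2>t\big]\le\min\{1,e^{a-t/8}\}.
$$

The right side integrates to $8a+8$. Hence $\mathbb E\|M\|_\Phi^2\le2\nu^2+16a+16$. □

**Lemma 11.** *Let $\omega$ be uniform on a finite set $\Omega$. Let $x_1(\omega),\dots,x_r(\omega)$ be independent and uniform in $\{\pm1\}^d$, where $rd\ge16S/\varepsilon^4$. There is a randomized rule that takes a nonempty set $\mathcal F\subseteq\Omega$, an index $i\le r$ and a target $u\in\{\pm1\}^d$, and returns $\omega'\in\mathcal F$ with the following properties.*

*(a) Every element of $\mathcal F$ is returned with probability at most $2^d/|\mathcal F|$.*

*(b) Let $i,u,\xi,\omega$ be independent, with $i$ and $u$ uniform and $\xi$ finitely valued. Let $f$ take at most $2^S$ values, and apply the rule to the cell $\mathcal F=\{\tilde\omega:f(\xi,\tilde\omega)=f(\xi,\omega)\}$. Then $(i,\xi,\omega')$ has the same law as $(i,\xi,\omega)$, and*

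$$
\mathbb E\|x_i(\omega')-u\|^2\le\varepsilon^2d,\quad\text{equivalently}\quad\mathbb E\langle x_i(\omega'),u\rangle\ge(1-\varepsilon^2/2)d.
$$

*Proof.* Given $\mathcal F$ and $i$, take $\omega'$ uniform on $\mathcal F$. Couple $x_i(\omega')$ with a uniform $u$ by (F1), and extend this to a coupling of $\omega'$ and $u$. The rule samples $\omega'$ conditionally on $u$. Every $u$ has probability $2^{-d}$, which gives (a).

In (b), the result $\omega'$ is uniform on the cell when conditioned on $(i,\xi,\omega)$. For fixed $\xi$ the cells partition $\Omega$, so $\omega'$ is uniform on $\Omega$ given $(i,\xi)$. Write $\mathsf H$ for entropy and $f$ for $f(\xi,\omega)$. The mean entropy deficit of $x_i$ on the cell is

$$
\frac1r\sum_{i=1}^r\big(d-\mathsf H(x_i\mid\xi,f)\big)\le\frac{rd-\mathsf H(x_1,\dots,x_r\mid\xi,f)}r\le\frac Sr.
$$

Squared distance is four times Hamming distance. By (F1) and Jensen's inequality, its mean is at most $4\sqrt{dS/r}\le\varepsilon^2d$. □

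The streams below have between $m_2$ and $2m_2$ rows, and we pad them at the end with zero rows. Put

$$
\beta=\frac{m_2}{m_2+b\,\psi(m_2)}.
$$

Since $\psi(\ell)\ge\ell\psi(m_2)/m_2$, we have $r_\Psi^2\le\min\{1,2m_2/(\ell\psi(m_2))\}\lesssim\beta$.

**Lemma 12.** $\eta^2\gtrsim\beta/\phi(\ell)$.

*Proof.* Use $T=\lceil m_2/b\rceil$ blocks of $b$ rows. Every block of $A$ is $[I_b\ 0]$, and $B$ starts as a uniform sign matrix. Run the algorithm, and record its output $X$ and its states at the block boundaries.

Draw a uniform index $i\le b$ and a uniform $v\in\{\pm1\}^{m_2}$, independently. Redraw every block of $B$ by Lemma 11 with index $i$ and target $v$, using fresh randomness for each block. Here the $x$'s are the rows of the block, $\xi$ is the entering state, and $f$ is the leaving state. All boundary states are preserved, so the output is still $X$.

The vector $v$ has mean zero and is independent of $(X,i)$. Thus Lemma 11(b) gives

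$$
\mathbb E\,e_i^T(A^TB-X)v\ge Tm_2/2.
$$

The streams with a given list of boundary states form a product of cells, and these products partition all streams. Given $(i,v)$, the redraw stays within one product. By Lemma 11(a), it gives each point at most $2^{Tm_2}$ times its uniform probability on that product. The law of the new $B$ is therefore at most $2^{Tm_2}$ times uniform.

Lemma 10 now gives $\mathbb E\|B\|_\Psi^2\lesssim T(b\psi(m_2)+m_2)=Tm_2/\beta$. Also $\|A\|_\Phi^2=T\phi(b)\lesssim T\phi(\ell)$. By the algorithm's guarantee,

$$
Tm_2/2\le\sqrt{m_2}\;\eta\,\|A\|_\Phi\,\mathbb E\|B\|_\Psi\lesssim\eta\,Tm_2\sqrt{\phi(\ell)/\beta}.\qquad\square
$$

Let $h$ be the power of two with $m_2/m_1\le h<2m_2/m_1$.

**Lemma 13.** *If $hb\le m_1$, then $\eta^2\gtrsim\alpha\beta$, where $\alpha=m_1/(m_1+hb\,\phi(m_1))$.*

*Proof.* **The initial stream.** Let $H$ be an $h\times h$ Hadamard matrix, so its entries are $\pm1$ and $H^TH=hI$. Use $T=\lceil m_2/(hb)\rceil$ blocks, each made of $h$ sub-blocks of $b$ rows. Block $t$ is

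$$
A^{(t)}=(H\otimes I_b)Z^{(t)},\qquad B^{(t)}=[Y^{(t,1)};\dots;Y^{(t,h)}],
$$

where the matrices $Z^{(t)}\in\{\pm1\}^{hb\times m_1}$ and $Y^{(t,j)}\in\{\pm1\}^{b\times m_2}$ are independent and uniform. All entries are integers of absolute value at most $h\le m$. Let $Z$ stack the $Z^{(t)}$, and let $X$ be the output on this stream.

Draw $u\in\{\pm1\}^{m_1}$, $v\in\{\pm1\}^{m_2}$, $j^*\le h$ and $i^*\le b$ uniformly and independently. Every redraw below uses fresh randomness.

**First redraw.** Apply Lemma 11 to each whole block $(Z^{(t)},B^{(t)})$, with $\xi$ the entering state and $f$ the leaving state. The $x$'s are the $hb$ rows of $Z^{(t)}$, the index is $(j^*,i^*)$, and the target is $u$. The size condition holds by (5), because $hbm_1\ge bm_2$.

By Lemma 11(b), each new block is uniform and independent of the triple formed by $j^*$, $i^*$ and its entering state. The selected row $z^{(t)}$ of the new $Z^{(t)}$ satisfies

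$$
\mathbb E\langle z^{(t)},u\rangle\ge(1-\varepsilon^2/2)m_1.\tag{6}
$$

**Second redraw.** Run the algorithm on the new stream and record its states at all sub-block boundaries. Keep $Z$ fixed. Apply Lemma 11 to each $Y^{(t,j)}$, with its $b$ rows as the $x$'s, index $i^*$ and target $H_{jj^*}v$.

Here $f$ is the state leaving the sub-block. The variable $\xi$ consists of $j^*$, the state entering block $t$, the matrix $Z^{(t)}$, and $Y^{(t,1)},\dots,Y^{(t,j-1)}$ as they stand after the first redraw. The independence required by Lemma 11(b) follows from the conclusion of the first redraw and the fact that $v$ has not yet been used.

Each replacement leads from the same entering state to the same leaving state, so all replacements can be made together. From now on, $A$ and $B$ denote the final stream. Its output is still $X$, and $\mathbb E\,u^TXv=0$.

**The product is large.** Fix a final sub-block $Y=Y^{(t,j)}$. Let $y^T$ be its row $i^*$, and put $v'=H_{jj^*}v$. By Lemma 11(b), $Y$ is uniform and independent of $i^*$, and $\mathbb E\|y-v'\|^2\le\varepsilon^2m_2$. Hence

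$$
\mathbb E\|Yy-m_2e_{i^*}\|^2=(b-1)m_2\le\varepsilon m_2^2.
$$

Since $\|y-v'\|^2\le4m_2$, (F3) gives

$$
\mathbb E\|Y(v'-y)\|^2\le\big(\mathbb E\|Y\|_2^4\big)^{1/2}\big(\mathbb E\|v'-y\|^4\big)^{1/2}\le2c_0^2\varepsilon m_2^2.
$$

Together these imply $\mathbb E\|Yv-m_2H_{jj^*}e_{i^*}\|^2\le6c_0^2\varepsilon m_2^2$. Stacking the sub-blocks gives

$$
B^{(t)}v=m_2w+\zeta,\qquad w=(He_{j^*})\otimes e_{i^*},\qquad\mathbb E\|\zeta\|^2\le6c_0^2\varepsilon hm_2^2.
$$

Because $H^TH=hI$, we have $\langle A^{(t)}u,w\rangle=h\langle z^{(t)},u\rangle$. Because $Z^{(t)}$ is uniform and $hb\le m_1$, we have $\mathbb E\|A^{(t)}u\|^2\le hm_1\mathbb E\|Z^{(t)}\|_2^2\le c_0^2hm_1^2$. By (6) and Cauchy–Schwarz,

$$
\mathbb E\langle A^{(t)}u,B^{(t)}v\rangle\ge hm_1m_2\big(1-\varepsilon^2/2-c_0^2\sqrt{6\varepsilon}\big)\ge hm_1m_2/2.
$$

Summing over the blocks yields

$$
\mathbb E\,u^T(A^TB-X)v\ge Thm_1m_2/2.\tag{7}
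$$

**The inputs are small.** Condition on $(u,v,j^*,i^*)$. As in Lemma 12, the law of $(Z,B)$ after the first redraw is at most $2^{Tm_1}$ times uniform.

The second redraw acts within the classes obtained by fixing $Z$ and all sub-block boundary states. Each class is a product of $Th$ cells, so Lemma 11(a) multiplies the density bound by at most $2^{Thm_2}$. This redraw does not change $Z$. The final laws of $Z$ and $B$ are therefore at most $2^{Tm_1}$ and $2^{2Thm_2}$ times uniform, respectively. Since $A^TA=hZ^TZ$, Lemma 10 gives

$$
\mathbb E\|A\|_\Phi^2\lesssim h\big(Thb\,\phi(m_1)+Tm_1\big)=\frac{Thm_1}{\alpha},\qquad
\mathbb E\|B\|_\Psi^2\lesssim Thb\,\psi(m_2)+Thm_2=\frac{Thm_2}{\beta}.
$$

By the algorithm's guarantee and Cauchy–Schwarz, the left side of (7) is at most

$$
\eta\sqrt{m_1m_2}\,\big(\mathbb E\|A\|_\Phi^2\;\mathbb E\|B\|_\Psi^2\big)^{1/2}\lesssim\frac{\eta\,Thm_1m_2}{\sqrt{\alpha\beta}}.
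$$

Comparing this with (7) proves the lemma. □

*Proof of Theorem 5.* Put $x=1/\phi(\ell)$ and $y=m_1^2/(\ell m\,\phi(m_1))$, so that $r_\Phi^2\le x+\min\{1,y\}$. Lemma 12 gives $\eta^2\gtrsim x\,r_\Psi^2$.

If $hb\le m_1$, then $hb\,\phi(m_1)/m_1\lesssim1/y$. Thus $\alpha\gtrsim\min\{1,y\}$, and Lemma 13 gives $\eta^2\gtrsim\min\{1,y\}\,r_\Psi^2$.

If $hb>m_1$, then $m_1^2<2bm_2$. Thus $y\lesssim1/\phi(m_1)\le x$, and Lemma 12 suffices.

In both cases $\eta^2\gtrsim r_\Phi^2r_\Psi^2$. □

## References

[Bhatia, 1997] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[Clarkson and Woodruff, 2009] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[Cohen *et al.*, 2016] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

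[De Moor and Golub, 1991] B. L. R. De Moor and G. H. Golub. The restricted singular value decomposition: properties and applications. *SIAM Journal on Matrix Analysis and Applications*, 12(3):401–425, 1991.

[Drineas *et al.*, 2006] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. *SIAM Journal on Computing*, 36(1):132–157, 2006.

[Ghashami and Phillips, 2014] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, 2014.

[Ghashami *et al.*, 2016] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

[Hotelling, 1936] H. Hotelling. Relations between two sets of variates. *Biometrika*, 28:321–377, 1936.

[Kushilevitz and Nisan, 1997] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

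[Liberty, 2013] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[Luo *et al.*, 2021] L. Luo, C. Chen, G. Xie, and H. Ye. Revisiting co-occurring directions: sharper analysis and efficient algorithm for sparse matrices. In *AAAI*, 2021. arXiv:2009.02553.

[Marton, 1986] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

[Mroueh *et al.*, 2017] Y. Mroueh, E. Marcheret, and V. Goel. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*, 2017.

[Sarlós, 2006] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[Sou and Rantzer, 2012] K. C. Sou and A. Rantzer. On a generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436, 2012.

[Tropp *et al.*, 2017] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

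[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wan and Zhang, 2021] Y. Wan and L. Zhang. Approximate multiplication of sparse matrices with limited space. In *AAAI*, 2021. arXiv:2009.03527.

[Xian *et al.*, 2025] H. Xian, Q. Guo, J. Zhang, and S. Wang. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940, 2025.

[Ye *et al.*, 2016] Q. Ye, L. Luo, and Z. Zhang. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*, 2016.
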